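# Optimism Makes Kernelized Q-Learning a Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with a least-squares fit need not converge, and regret bounds for its optimistic versions involve a covering number that can far exceed the effective dimension. We remove both obstacles for MDPs whose transition operator maps bounded functions into a reproducing kernel Hilbert space. Our algorithm uses the exploration bonus as the temperature of a soft maximum. For every bounded kernel and any adaptively collected data, its update is a contraction with high probability, without coverage or mixing assumptions. Up to logarithms, the bonus is no larger than in kernel bandits. One update per step along a single trajectory gives regret $\widetilde{\mathcal O}(H\Gamma\sqrt T+H^{3/2}\sqrt T)$, where $H$ is the effective horizon and $\Gamma$ is the information gain. The main tool is a self-normalized bound for data-dependent targets that uses no covering number. It also lowers the dimension factor in the regret of standard LSVI-UCB from $d^{3/2}$ to $d\sqrt{\log|\mathcal A|}$.

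## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is usually run by repeatedly regressing on targets computed from the previous estimate (Mnih et al., 2015):
$$
q_{t+1}\approx\arg\min_q\sum_{\tau\le t}\Big(r_\tau+\gamma\max_a q_t(s_{\tau+1},a)-q(s_\tau,a_\tau)\Big)^2 .
$$
Liu and Su (2022) studied this scheme in a reproducing kernel Hilbert space (RKHS). Their algorithm, KQL, adds a confidence bonus and performs one backup per step. They sought a guarantee governed by the effective dimension of the data, as in supervised learning.

Two difficulties stand in the way. The first is dynamical. Regression can expand the supremum norm, so the iterates may oscillate, and an action chosen for a value promised by $q_{t-1}$ is followed by an action chosen by $q_{t+1}$. The second is statistical. The targets depend on the data to which they are fitted. The usual remedy is a union bound over all possible bonuses, which costs $\sqrt d$ for linear kernels and can make the bound vacuous for Matérn kernels (Vakili, 2024).

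We address both difficulties.

- With a softened maximum, the fitted update is a contraction for every kernel (Theorem 6.1). Regression amplifies differences only where the bonus is large. The bonus also raises the value there, so *relative* differences still shrink.
- One such update per step attains the standard regret bound of the bandit algorithm GP-UCB, up to logarithms and horizon factors (Theorem 6.2).
- KQL itself and its episodic relatives have covering-free bounds that are sublinear for Matérn kernels (Theorem 6.5 and Corollary 6.6).

## 2 Related Work

### 2.1 Reinforcement Learning

Divergence under function approximation is classical (Baird, 1995; Tsitsiklis and Van Roy, 1996); see Mehta and Meyn (2026) for recent examples. Gordon (1995) obtains a contraction from nonexpansive approximators, which excludes ridge regression in general. Computing an optimistic fixed point is a known obstacle in infinite-horizon linear MDPs (Wei et al., 2021; Vial et al., 2022). Hong and Tewari (2025) clip value functions against earlier ones to control their drift, and Moulin et al. (2025) use regularized policy updates with resets. Zanette and Wainwright (2022) stabilize episodic Q-learning by replaying past policies. These works concern finite-dimensional features.

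The covering argument comes from the analyses of LSVI-UCB (Jin et al., 2020) and its kernel version KOVI (Yang et al., 2020). More elaborate episodic algorithms move its cost into lower-order terms (Agarwal et al., 2023; He et al., 2023). For kernels, it has been handled by assuming that optimistic values lie in an RKHS (Chowdhury and Oliveira, 2023), by partitioning the domain (Vakili and Olkhovskaya, 2023), and by tuning the regularizer (Pavlovic et al., 2026). Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev kernels. We do not claim minimax rates. Our results concern arbitrary kernels, a single trajectory, and the Q-learning iteration itself.

The closest work is Liu and Su (2022), whose setting we adopt. The proof of their Lemma C.5 bounds the error at a successor pair by confidence widths at the current pair, whereas the induction hypothesis supplies widths at the successor. We see no way to justify this step and do not use it. Theorem 6.5(b) establishes a bound of their form, with a smaller power of the horizon.

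Our distance is a variant of the metric of Thompson (1963), and weighting a norm by a value function is familiar from shortest-path problems (Tseng, 1990). Those arguments concern monotone operators, while the fitted update is not monotone. The soft target is related to soft Q-learning (Haarnoja et al., 2017) and to uncertainty-weighted entropy (Tarbouriech et al., 2023).

### 2.2 Bandits

Our benchmark is GP-UCB (Srinivas et al., 2010), as analyzed by Whitehouse et al. (2023) using the method of mixtures (Abbasi-Yadkori et al., 2011). Action-dependent temperatures appear in Cesa-Bianchi et al. (2017). Our concentration proof combines the method of mixtures with PAC-Bayesian bounds for Gaussian processes (Seeger, 2002), PAC-Bayesian chaining (Audibert and Bousquet, 2007), and Maurey's sampling argument (Pisier, 1981).

## 3 Preliminaries

Let $X=\mathcal S\times\mathcal A$ with $\mathcal A$ finite. Let $\mathcal H$ be a separable RKHS of measurable functions on $X$, whose reproducing functions satisfy $0<\|\mathcal K_x\|_{\mathcal H}\le1$. Write $\|h\|_W^2=\langle h,Wh\rangle_{\mathcal H}$ and $a\wedge b=\min(a,b)$. The letter $C$ and the notation $\mathcal O$ refer to absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms. Fix $T$, $0<\lambda\le T$ and $p\in(0,1)$, and put
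$$\iota=\ln(6|\mathcal A|T/p).$$

We consider data $(x_t,s'_t)_{t\le T}$ in which $x_t$ may depend arbitrarily on the past and $s'_t$ is drawn from a transition kernel $P(\cdot\mid x_t)$. Write $Pf(x)=\mathbb E_{s'\sim P(\cdot\mid x)}f(s')$.

### 3.1 Pseudo Dimension

Define
$$
W_t=\Big(\lambda I+\sum_{\tau<t}\mathcal K_{x_\tau}\otimes\mathcal K_{x_\tau}\Big)^{-1},\qquad
w_t(x)=\|\mathcal K_x\|_{W_t},\qquad
\omega_t=\ln\big(1+w_t(x_t)^2\big).
$$
If $\mathfrak K$ is the Gram matrix of $x_{1:T}$, then $\sum_t\omega_t=\ln\det(I+\mathfrak K/\lambda)$. Liu and Su call this the pseudo dimension. It is twice the information gain, and it exceeds the effective dimension by at most a logarithmic factor.

Throughout, $\Gamma\ge1$ is a fixed number with $\sum_t\omega_t\le\Gamma$. If $\Gamma$ is only a guess, our conclusions apply on the event that the guess is correct. Separating the cases $w_t(x_t)\le1$ and $w_t(x_t)>1$ gives, for $A,B\ge0$,
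$$
\sum_{t\le T}\min\big(A,Bw_t(x_t)\big)\le 2A\Gamma+B\sqrt{2T\Gamma}. \tag{1}
$$

### 3.2 Self-Normalized Bounds without Covering

For a bounded measurable $f$ on $\mathcal S$, define the seminorm
$$
N(f)=\max_{t\le T+1}\Big\|\sum_{\tau<t}\big(f(s'_\tau)-Pf(x_\tau)\big)\mathcal K_{x_\tau}\Big\|_{W_t}.
$$
Since $\|\sum_{\tau<t}c_\tau\mathcal K_{x_\tau}\|_{W_t}\le\|c\|_2$, we always have $N(f)\le2\sqrt T\|f\|_\infty$.

**Lemma 3.1.** *Fix a probability space $(\Theta,\Pi)$ and jointly measurable functions $g_\theta:\mathcal S\to[-1,1]$. With probability at least $1-p$, every probability measure $Q$ on $\Theta$ satisfies*
$$
N\big(\mathbb E_{\theta\sim Q}\,g_\theta\big)^2\le2\,\mathrm{KL}(Q\|\Pi)+\Gamma+2\ln(T/p).
$$

Optimistic values change little when each prediction moves by a small fraction of its own bonus. The next definition captures this property.

**Definition 3.2.** Let $F$ be a measurable real function on $\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}\times(0,\infty)^{\mathcal A}$. A point $z=(q,v,b)$ is *regular* for $F$ if $|F(z)|\le1$ and, for every $u\le1/8$,
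$$
|q'_a-q_a|,\ |v'_a-v_a|,\ |b'_a-b_a|\le ub_a\ \text{ for all }a
\quad\Longrightarrow\quad |F(q',v',b')-F(z)|\le u .
$$

**Theorem 3.3.** *Fix $F$ and $\beta>0$. With probability at least $1-p$, the following holds simultaneously for all $q,v\in\mathcal H$ of norm at most $\beta/\sqrt\lambda$ and all finite-rank $\Sigma\succeq0$ with $\ln\det(I+\Sigma/\lambda)\le\Gamma$. Put*
$$b(x)=\beta\|\mathcal K_x\|_{(\lambda I+\Sigma)^{-1}},\qquad z(s)=\big(q(s,\cdot),v(s,\cdot),b(s,\cdot)\big).$$
*If $z(s)$ is regular for $F$ at every $s$, then*
$$N(F\circ z)\le C\sqrt{\iota\Gamma}\,\ln(2T).$$

In particular, $q$, $v$ and $\Sigma$ may depend on all the data. The factor $\sqrt{\Gamma\ln|\mathcal A|}$ cannot be improved.

**Proposition 3.4.** *There is $c>0$ such that the following holds for large $d$ and integers $1\le k\le cd$. For some linear kernel, transition kernel and adaptive sampling rule with $|\mathcal A|\le2^k$, $\lambda=1$, $T=\mathcal O(dk)$ and $\Gamma=\mathcal O(d)$, the function $f=\max_aw_{T+1}(\cdot,a)$ satisfies $N(f)\ge c\sqrt{dk}$ with probability at least $1/2$.*

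## 4 Setup

The MDP has transitions $P$, rewards $r_*:X\to[0,1]$, discount $\gamma\in[0,1)$ and optimal value $V_*$. Put $H=1/(1-\gamma)$. Following Liu and Su, we assume that there are $r\in\mathcal H$ and a map $M$ from bounded measurable functions on $\mathcal S$ into $\mathcal H$ such that
$$
\|r\|_{\mathcal H}\le\rho,\quad \|r-r_*\|_\infty\le\epsilon,\quad
\|Mf\|_{\mathcal H}\le\rho\|f\|_\infty,\quad \|Mf-Pf\|_\infty\le\epsilon\|f\|_\infty .
$$
We take $\rho\ge1$. When $\epsilon>0$, we also use their normalization $\|\mathcal K_x\|_{\mathcal H}\ge1/2$. Set
$$\alpha=\rho\sqrt\lambda+4\epsilon\sqrt T .$$

In online learning, $x_t=(s_t,a_t)$ and $s'_t=s_{t+1}$, with no resets. With $r_t=r_*(x_t)$, the regret is
$$
\mathrm{Regret}_\gamma(T)=(1-\gamma)\sum_{t=1}^T\Big(V_*(s_t)-\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau\Big)\le T .
$$

The ridge estimates are
$$\hat r_t=W_t\sum_{\tau<t}r_\tau\mathcal K_{x_\tau},\qquad \hat P_tf=W_t\sum_{\tau<t}f(s'_\tau)\mathcal K_{x_\tau}.$$
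Their errors are controlled by the seminorm $E(f)=\alpha\|f\|_\infty+N(f)$.

**Lemma 4.1.** *For all $t\le T+1$ and all bounded measurable $f$,*
$$
|\hat P_tf-Pf|\le E(f)\,w_t,\quad \sqrt\lambda\|\hat P_tf\|_{\mathcal H}\le E(f),\quad
|\hat r_t-r_*|\le\alpha w_t,\quad \sqrt\lambda\|\hat r_t\|_{\mathcal H}\le\alpha .
$$

## 5 Algorithm

Let $b_t=\beta w_t$ be the bonus. An estimate $q$ defines the target
$$\mathsf V_t[q](s)=\psi\big(S(q(s,\cdot),b_t(s,\cdot))\big).$$
We consider two choices of $S$ and $\psi$, each with a multiplier $L$ used for acting.

**Hard targets.** Take $S(q,b)=\max_a(q_a+b_a)$, $\psi=\mathrm{clip}_{[0,H]}$ and $L=1$.

**Soft targets.** Take $L=\iota$ and
$$
S(q,b)=\max_{\pi\in\mathcal P(\mathcal A)}\sum_a\pi_a\Big(q_a+b_a\ln\frac e{\pi_a}\Big),\qquad
\psi(y)=\int_0^{\max(y,0)}\mathrm{clip}_{[0,1]}\Big(\frac{3H-y'}{2H}\Big)\,dy' .
$$
The maximizer is $\pi_a=\exp((q_a-y)/b_a)$, where the scalar $y$ makes the probabilities sum to one. Thus the temperature of each action is its bonus.

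> **Algorithm 1.** Set $q_1=0$. For $t=1,\dots,T$:
> 1. Take $a_t\in\arg\max_a\psi\big(q_t(s_t,a)+Lb_t(s_t,a)\big)$, and observe $r_t$ and $s_{t+1}$.
> 2. Set $V_t=\mathsf V_t[q_t]$ and $q_{t+1}=\hat r_{t+1}+\gamma\hat P_{t+1}V_t$.

With hard targets, this is exactly KQL. With soft targets, we call it *soft KQL*. Its only additional cost per backup is one monotone scalar equation for each stored state.

## 6 Main Results

Define the closed convex sets
$$
\mathcal C_t=\big\{q\in\mathcal H:\ \sqrt\lambda\|q\|_{\mathcal H}\le\beta,\ \ -b_t/8\le q\le2H+b_t/8\big\}.
$$
They contain $0$ and decrease with $t$. On $\mathcal C_t$, put
$$
\delta_t(q,q')=\max\left\{\Big\|\frac{q-q'}{H+(q\wedge q')+b_t}\Big\|_\infty,\ \frac{\sqrt\lambda\,\|q-q'\|_{\mathcal H}}\beta\right\}\le2 .
$$
The function $\ln(1+\delta_t)$ is a metric. The first entry of the maximum corresponds to Thompson's distance between $H+q+b_t$ and $H+q'+b_t$.

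The fitted update on the first $t-1$ transitions is $\mathcal T_tq=\hat r_t+\gamma\hat P_t\mathsf V_t[q]$.

**Theorem 6.1 (Contraction).** *Use soft targets with*
$$\beta\ge CH\big(\alpha+\iota^{5/2}\sqrt\Gamma\big). \tag{2}$$
*For any adaptive sampling rule, with probability at least $1-p$, every $\mathcal T_t$ with $t\le T+1$ maps $\mathcal C_t$ into itself and satisfies*
$$
\delta_t(\mathcal T_tq,\mathcal T_tq')\le\Big(1-\frac{1-\gamma}3\Big)\delta_t(q,q')\qquad\text{for all }q,q'\in\mathcal C_t .
$$
*It has a unique fixed point $\bar q_t\in\mathcal C_t$. Moreover, $\mathsf V_t[\bar q_t]\ge V_*$, and for all $q\in\mathcal C_t$,*
$$\big\|\mathsf V_t[\mathcal T_t^kq]-\mathsf V_t[\bar q_t]\big\|_\infty\le6He^{-k/(3H)}.$$

*Remark.* Clipping without a bonus is not enough, even when $\epsilon=0$. Take four states, one action, and the linearly independent features $e_1/2$, $e_2/2$, $(-\frac34,\frac12,\frac14,0)$ and $e_4$. Let the data be $n$ transitions $1\to3$ with reward $0$ and $n$ transitions $2\to4$ with reward $1$. With $c=n/(n+4\lambda)$, the update is $V(3)\mapsto\mathrm{clip}_{[0,H]}\big(c-\frac32c\gamma V(3)\big)$. Started from zero, it alternates between $0$ and $c$ whenever $c\gamma\ge2/3$.

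**Theorem 6.2 (Regret).** *Under (2), with probability at least $1-p$, soft KQL has regret $\mathcal O(\iota\beta\sqrt{T\Gamma}+H^{3/2}\sqrt T)$. With equality in (2),*
$$
\mathrm{Regret}_\gamma(T)=\widetilde{\mathcal O}\left(\frac{\sqrt{T\Gamma}}{1-\gamma}\Big(\rho\sqrt\lambda+\epsilon\sqrt T+\sqrt\Gamma\Big)+\frac{\sqrt T}{(1-\gamma)^{3/2}}\right).
$$

The first term is the usual GP-UCB bound for rewards of size $H$. The second pays for the movement of the targets and does not depend on the kernel. The next two corollaries follow by substitution.

**Corollary 6.3 (Linear kernels).** *In dimension $d$, taking $\lambda=\rho^{-2}$ gives*
$$\mathrm{Regret}_\gamma(T)=\widetilde{\mathcal O}\big(Hd\sqrt T+H^{3/2}\sqrt T+H\sqrt d\,\epsilon T\big).$$

For stochastic transitions, the bound stated by Liu and Su is $\widetilde{\mathcal O}(H^{5/2}d^{3/2}\sqrt T+H^{5/2}d\,\epsilon T)$. The same comparison holds for Gaussian RBF kernels, with their polylogarithmic effective dimension in place of $d$.

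**Corollary 6.4 (Polynomial information gain).** *Suppose $\epsilon=0$ and one can take $\Gamma=\widetilde{\mathcal O}((T/\lambda)^\kappa)$ for some $\kappa<1$. For fixed $\rho$ and $\gamma$, taking $\lambda=T^{\kappa/(1+\kappa)}$ gives the sublinear regret $\widetilde{\mathcal O}(T^{1/2+\kappa/(1+\kappa)})$.*

For Matérn kernels of smoothness $\nu$ in dimension $n$, the exponent is $\kappa=n/(2\nu+n)$ (Vakili et al., 2021). The resulting rate $T^{(\nu+2n)/(2\nu+2n)}$ is the one Whitehouse et al. (2023) obtain for bandits.

The same proof applies to the original algorithm.

**Theorem 6.5 (Hard targets).** *Each of the following holds for KQL with probability at least $1-p$.*

*(a) If $\beta\ge CH\big(\alpha+\iota^{3/2}(\sqrt\Gamma+T^{1/4})\big)$, the regret is $\mathcal O(\beta\sqrt{T\Gamma})$.*

*(b) Let $c_\lambda$ be the logarithm of the size of a supremum-norm $T^{-2}$-net of the functions $\mathsf V_t[q]$, over all data sets, all $t$ and all $q\in\mathcal C_t$. If $\beta\ge CH(\alpha+\sqrt{\Gamma+c_\lambda+\iota})$, the regret is $\mathcal O(\beta\sqrt{T\Gamma}+H^{3/2}\sqrt T)$.*

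*(c) If transitions are deterministic and $\beta\ge96H\alpha$, the conclusions of Theorem 6.1 hold and the regret is $\mathcal O(\beta\sqrt{T\Gamma}+H^2\Gamma)$.*

In the setting of Corollary 6.4, part (a) with $\lambda=\sqrt T$ gives $\widetilde{\mathcal O}(T^{(3+\kappa)/4})$. Part (c) with $\epsilon=0$ and $\lambda=1/T$ gives $\mathcal O(H\rho\sqrt\Gamma+H^2\Gamma)$, which is polylogarithmic in $T$ for linear and Gaussian RBF kernels.

Finally, consider $T$ episodes of length $H$ with adaptively chosen initial states, where each layer satisfies the assumptions of Sections 3 and 4. Before each episode, LSVI-UCB and KOVI set $V_{H+1}=0$ and compute
$$q_h=\hat r_h+\hat P_hV_{h+1},\qquad V_h=\max_a\mathrm{clip}_{[0,H]}(q_h+b_h),$$
using the data of layer $h$. They then act greedily.

**Corollary 6.6 (Episodic value iteration).** *Replace $p$ by $p/H$ in $\iota$, and let $\beta\ge CH(\alpha+\sqrt{\iota\Gamma}\ln(2T))$. With probability at least $1-p$, these algorithms have episodic regret $\mathcal O(H\beta\sqrt{T\Gamma})$.*

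For linear MDPs, this is $dH^2\sqrt{T\ln(2|\mathcal A|)}$ up to logarithms in $T$, $H$ and $1/p$. The bound of Jin et al. (2020) is $\widetilde{\mathcal O}(d^{3/2}H^2\sqrt T)$. Only the value of $\beta$ has changed.

## 7 Where Next

Our bounds inherit the factor $\sqrt\Gamma$ that separates the standard GP-UCB bound from $\sqrt{T\Gamma}$, and we have not used variances to improve the dependence on $H$. We also do not know whether hard targets are stable with a bonus of size (2) under stochastic transitions. The derivative of a hard maximum is discontinuous, so Theorem 3.3 does not control it. Finally, it would be useful to replace the exact regression by a few gradient steps.

## A Proof of Theorem 3.3

**Gaussian fields.** Let $(e_i)$ be an orthonormal basis of $\mathcal H$. A sequence $\theta$ defines the field $x\mapsto\beta\lambda^{-1/2}\sum_i\theta_ie_i(x)$, set to zero where the series diverges. This is jointly measurable in $(\theta,x)$. Under the prior, the $\theta_i$ are independent standard Gaussians.

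Put $W=(\lambda I+\Sigma)^{-1}$. For $h\in\mathcal H$ with $\sqrt\lambda\|h\|_{\mathcal H}\le\beta$, let $Q_h$ be the Gaussian law of $\theta$ with mean $\sqrt\lambda h/\beta$ and covariance $\lambda W$. Under $Q_h$, the field at $x$ has law $\mathcal N(h(x),b(x)^2)$. The law $Q_h$ differs from the prior only on a finite-dimensional subspace, and its divergence from the prior is
$$
\tfrac12\Big(\lambda\|h\|_{\mathcal H}^2/\beta^2+\operatorname{tr}(\lambda W-I)+\ln\det(I+\Sigma/\lambda)\Big)\le\tfrac12(1+\Gamma)\le\Gamma. \tag{3}
$$

**Fixed test functions.** Let $J=\lceil\log_2T\rceil$. For $0\le k\le J$, set
$$m_k=4^k\lceil256\iota\rceil,\qquad u_k=2^{-k}/8.$$
Given three sequences of fields $\xi_j,\xi'_j,\xi''_j$, define
$$
z_k(s)=\frac1{m_k}\sum_{j\le m_k}\Big(\xi_j(s,\cdot),\ \xi'_j(s,\cdot),\ \sqrt{\pi/2}\,|\xi''_j(s,\cdot)|\Big).
$$
Extend $F$ by zero outside its domain, and put
$$
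g_0=\mathrm{clip}_{[-2,2]}F(z_0),\qquad
g_k=\mathrm{clip}_{[-3u_k,3u_k]}\big(F(z_k)-F(z_{k-1})\big)\quad(k\ge1).
$$
Each $g_k$ is a fixed function of $3m_k$ fields and satisfies $|g_k|\le16u_k$. Its definition does not involve $q$, $v$ or $\Sigma$. Apply Lemma 3.1 to each $g_k/(16u_k)$, with the product prior and failure probability $p/(J+1)$. We work on the intersection of these events.

**Change of measure.** Now take any $q,v,\Sigma$ as in the theorem. Let $Q$ make all fields independent, with $\xi_j\sim Q_q$, $\xi'_j\sim Q_v$ and $\xi''_j\sim Q_0$. By (3), the first $3m_k$ fields have divergence at most $3m_k\Gamma$. Therefore
$$
N(\mathbb E_Qg_k)\le16u_k\sqrt{6m_k\Gamma+\Gamma+4\iota}=\mathcal O(\sqrt{\iota\Gamma}). \tag{4}
$$

**Approximation.** Fix $s$. Under $Q$, each entry of $z_k(s)$ is unbiased for the corresponding entry of $z(s)$. By Gaussian concentration, an entry indexed by $a$ is sub-Gaussian with variance proxy at most $2b(s,a)^2/m_k$. The probability that some entry deviates by more than $u_kb(s,a)$ is thus at most
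$$6|\mathcal A|\exp(-m_ku_k^2/4)\le1/T.$$

With $Q$-probability at least $1-(J+1)/T$, regularity therefore gives $|F(z_k(s))-F(z(s))|\le u_k$ for all $k$. In that case no clipping occurs, and $\sum_kg_k(s)=F(z_J(s))$. In all cases, $|\sum_kg_k|\le3$. Since $s$ was arbitrary,
$$
\Big\|F\circ z-\sum_{k=0}^J\mathbb E_Qg_k\Big\|_\infty\le u_J+\frac{4(J+1)}T\le\frac{4J+5}T .
$$
Apply $N(\cdot)\le2\sqrt T\|\cdot\|_\infty$ to this remainder and sum (4) over $k$. ∎

## B Proof of Other Lemmas

**Proof of Lemma 3.1.** Fix $\theta$ and $t$. The variables $\eta_\tau=g_\theta(s'_\tau)-Pg_\theta(x_\tau)$ are conditionally $1$-sub-Gaussian. For an independent centered Gaussian field $\xi$ with covariance $\mathcal K/\lambda$, it follows that
$$\mathbb E\exp\sum_{\tau<t}\big(\eta_\tau\xi(x_\tau)-\xi(x_\tau)^2/2\big)\le1.$$
Given the data, integrating out $\xi$ is a finite-dimensional Gaussian integral. It yields $\mathbb E e^{Z_t(\theta)}\le1$, where
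$$Z_t(\theta)=\tfrac12\Big\|\sum_{\tau<t}\eta_\tau\mathcal K_{x_\tau}\Big\|_{W_t}^2-\tfrac12\sum_{\tau<t}\omega_\tau.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-p$ we have $\mathbb E_\Pi e^{Z_t}\le T/p$ for all $2\le t\le T+1$. The Donsker–Varadhan inequality then gives $\mathbb E_QZ_t\le\mathrm{KL}(Q\|\Pi)+\ln(T/p)$ for every $Q$. Jensen's inequality completes the proof. ∎

**Proof of Proposition 3.4.** Work in $\mathbb R^{d+2}$ and let $n=\lfloor d/100\rfloor$. Draw independent uniform unit vectors $z_{i,y}\in\mathbb R^d$ for $i\le n$ and $y\in\{0,1\}^k$. For $j\le k$ and $o\in\{0,1\}$, the state $(i,j,o)$ has actions with features $z_{i,y}$ for all $y$ with $y(j)=o$, and one more action with feature $\frac34e_{d+1}$. Further states supply every unit vector as a feature. Every pair moves to a uniformly random state $(i,j,o)$.

First sample the feature $e_{d+2}$ exactly $nk$ times. Let $y_i(j)$ be the more frequent value of $o$ in cell $(i,j)$, breaking ties by a fixed rule. Let $U=\operatorname{span}\{z_{i,y_i}:i\le n\}$. Then sample each vector of an orthonormal basis of $U^\perp\cap\mathbb R^d$ three times. This gives $T=\mathcal O(dk)$ and $\Gamma=\mathcal O(d)$.

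Every other $z_{i,y}$ is independent of $U$, so its projection on $U$ has norm above $1/2$ with probability $e^{-\Omega(d)}$. For small $c$, with probability tending to one, none of these projections exceeds $1/2$ and at least $nk/4$ cells were hit exactly once in the first phase. Fix vectors for which both events hold with probability at least $1/2$.

On these events, each $z_{i,y_i}$ has width $1$ and every other $z_{i,y}$ has width at most $1/\sqrt2$. Hence $f=1$ on the states $(i,j,y_i(j))$, $f=3/4$ on the other states $(i,j,o)$, and $Pf=7/8$. The coordinate $e_{d+2}$ alone gives $N(f)\ge nk/(32\sqrt{nk+1})$. ∎

**Proof of Lemma 4.1.** Write
$$\hat P_tf=(I-\lambda W_t)Mf+W_tY,\qquad Y=\sum_{\tau<t}\big(f(s'_\tau)-Mf(x_\tau)\big)\mathcal K_{x_\tau}.$$
Here $\|Y\|_{W_t}\le N(f)+\epsilon\sqrt T\|f\|_\infty$. Since $0\preceq\lambda W_t\preceq I$, both $\sqrt\lambda\|\hat P_tf\|_{\mathcal H}$ and $|\hat P_tf-Mf|/w_t$ are at most $\rho\sqrt\lambda\|f\|_\infty+\|Y\|_{W_t}$.

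If $\epsilon>0$, then $w_t\ge1/(2\sqrt{T+\lambda})\ge1/(3\sqrt T)$, so $|Mf-Pf|\le3\epsilon\sqrt T\|f\|_\infty w_t$. Rewards are treated in the same way, with no noise term. ∎

We next record two lemmas about the targets. In both cases, $\psi$ is nondecreasing, $1$-Lipschitz, concave on $[0,\infty)$, equal to the identity on $[0,H]$, and valued in $[0,2H]$. In particular, $\psi(cy)\le c\psi(y)$ for $c\ge1$ and $y\ge0$. The hard $S$ is the soft $S$ with $\pi$ restricted to point masses.

**Lemma B.1.** *For either kind of target and $q,q'\in\mathcal C_t$:*

*(i) $|\mathsf V_t[q]-\mathsf V_t[q']|\le\delta_t(q,q')\big(H+\mathsf V_t[q]\wedge\mathsf V_t[q']\big)$.*

*(ii) If $q\in\mathcal C_{t+1}$, then $0\le\mathsf V_t[q]-\mathsf V_{t+1}[q]\le2H\omega_t$.*

*(iii) $H\wedge\max_a(q+b_t)\le\mathsf V_t[q]\le\max_a\psi(q+Lb_t)+2H/T$.*

*Proof.* (i) Write $\delta=\delta_t(q,q')$. We have $q'\le q+\delta(H+q+b_t)$ and $\ln(e/\pi_a)\ge1$. Hence $S(q',b_t)\le(1+\delta)S(q,b_t)+\delta H$. Since $S(q,b_t)>0$, applying $\psi$ gives $\mathsf V_t[q']\le(1+\delta)\mathsf V_t[q]+\delta H$. Now exchange $q$ and $q'$.

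(ii) With $w=w_t(x_t)$, we have $b_{t+1}\le b_t\le(1+w^2/2)b_{t+1}$. Together with $q\ge-b_{t+1}/8$, this gives
$$S(q,b_{t+1})\le S(q,b_t)\le(1+w^2)S(q,b_{t+1}).$$
The same inequalities hold after applying $\psi$. The difference is therefore at most $2Hw^2/(1+w^2)\le2H\omega_t$.

(iii) Only the upper bound for soft targets needs proof. Fix a state and let $Y=\max_a(q_a+Lb_a)$. Then $b_a\le Y$ for every $a$. The inequality $x\ln(e/x)\le Lx+e^{-L}$ gives $S\le Y+e^{-L}\sum_ab_a\le(1+1/T)Y$. Apply $\psi$. ∎

Let $F_0=\mathrm{clip}_{[0,H]}\max_a(q_a+b_a)$. For soft targets, let $\pi$ be the maximizer in $S$, and put $\ell_a=\ln(e/\pi_a)$ and $\ell=\ln(e|\mathcal A|)$. With the convention $\psi'(0)=0$, define
$$
F_1=\psi(S),\qquad F_2=\psi'(S)\sum_a\pi_av_a,\qquad F_3=\psi'(S)\sum_a\pi_a\ell_a\frac{v_a^2}{b_a}.
$$

**Lemma B.2.** *If $q_a\ge-b_a/8$ for all $a$, then $(q,v,b)$ is regular for*

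- *$F_0/(3H)$ and $F_1/(CH\ell)$;*
- *$F_2/(CH\ell)$, provided $|v_a|\le3H+2b_a$ for all $a$, in which case $|F_2|\le15H$;*
- *$F_3/(CH\ell^2)$, provided $|v_a|\le b_a$ for all $a$, in which case $|F_3|\le6H\ell$.*

*Proof.* A perturbation as in Definition 3.2 changes $q_a+b_a$ by at most $2ub_a\le3u(q_a+b_a)$. It therefore changes $F_0$ by at most $3uH$.

For the other functions, follow the segment from the given point to its perturbation. Every point on it, again written $(q,v,b)$, satisfies $q_a\ge-b_a/2$. It also satisfies $|v_a|\le3H+3b_a$ in the case of $F_2$, and $|v_a|\le2b_a$ in the case of $F_3$. The entries of the velocity are at most $2ub_a$ in absolute value. So it suffices to bound derivatives in directions with $|\dot q_a|,|\dot v_a|,|\dot b_a|\le b_a$.

On the segment, $S\ge\max_ab_a/2>0$. Where $S\ge3H$, the functions $F_1,F_2,F_3$ are constant. We may thus assume $\max_ab_a\le6H$.

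The functions $\ln(ex)$ and $\ln^2(ex)$ are concave on $[1,\infty)$, so
$$\sum_a\pi_a\ell_a\le\ell,\qquad\sum_a\pi_a\ell_a^2\le\ell^2.$$
The stated bounds on $|F_2|$ and $|F_3|$ follow. The envelope theorem gives
$$\dot S=\sum_a\pi_a(\dot q_a+\ell_a\dot b_a), \tag{5}$$
so $|\dot S|\le12H\ell$. Differentiating $\pi_a=\exp((q_a-y)/b_a)$ gives
$$
\dot\pi_a=\pi_a\Big(c_a-\frac{\dot y}{b_a}\Big),\qquad c_a=\frac{\dot q_a-\dot b_a\ln\pi_a}{b_a},\qquad |c_a|\le\ell_a .
$$
Since $\sum_a\dot\pi_a=0$, we have $|\dot y|\sum_a\pi_a/b_a\le\ell$. In particular, $|\dot y|\le6H\ell$. It follows that
$$
\sum_a|\dot\pi_a|\le2\ell,\qquad \sum_a\ell_ab_a|\dot\pi_a|\le6H\ell^2+|\dot y|\ell\le12H\ell^2 .
$$

On $(0,\infty)$, the function $\psi'$ takes values in $[0,1]$ and is $1/(2H)$-Lipschitz. The derivative of $\pi_a\ell_a$ has absolute value at most $\ell_a|\dot\pi_a|$. In the case of $F_3$, we have $v_a^2/b_a\le4b_a$, with derivative at most $8b_a$ in absolute value. The product rule now gives $|\dot F_1|,|\dot F_2|=\mathcal O(H\ell)$ and $|\dot F_3|=\mathcal O(H\ell^2)$ almost everywhere. ∎

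## C Proof of Main Results

For hard targets, set $\ell=1$. For $C$ large enough, every choice of $\beta$ in Section 6 satisfies $\beta\ge96H\alpha$. Put $\varrho=1-1/(3H)$.

For $\delta_0\ge0$, let $\mathfrak E(\delta_0)$ be the event that, for all $t$,
$$
\begin{aligned}
E(\mathsf V_t[q])&\le\tfrac\beta{32}&&\text{for }q\in\mathcal C_t,&&\text{(E1)}\\
E(\mathsf V_t[q]-\mathsf V_t[q'])&\le\tfrac\beta{32}\big(\delta_t(q,q')+\delta_0\big)&&\text{for }q,q'\in\mathcal C_t,&&\text{(E2)}\\
E(\mathsf V_t[q]-\mathsf V_{t+1}[q])&\le\tfrac\beta{32}\big(\ell\omega_t+\delta_0\big)&&\text{for }q\in\mathcal C_{t+1}.&&\text{(E3)}
\end{aligned}
$$

**Lemma C.1.** *The event $\mathfrak E(\delta_0)$ has probability at least $1-p/2$ in the following cases:*

- *for soft targets under (2), with $\delta_0=0$;*
- *in cases (a), (b) and (c) of Theorem 6.5, with $\delta_0=\sqrt\Gamma\,T^{-1/4}$, $1/T$ and $0$, respectively.*

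*Proof.* **Soft targets.** Apply Theorem 3.3 to the normalized $F_1,F_2,F_3$, each with failure probability $p/6$. By Lemma B.2 and (2), all arguments meeting the hypotheses of both results satisfy
$$E(F_1),\ E(F_2)\le\beta/32,\qquad E(F_3)\le\ell\beta/32 .$$
The first bound is (E1).

For (E2), let $\delta=\delta_t(q,q')>0$ and $v=(q'-q)/\delta$. Then $\sqrt\lambda\|v\|_{\mathcal H}\le\beta$ and $|v|\le3H+2b_t$. By (5),
$$\mathsf V_t[q']-\mathsf V_t[q]=\delta\int_0^1F_2\big(q+c(q'-q),v,b_t\big)\,dc .$$
The segment lies in $\mathcal C_t$. The triangle inequality for $E$ gives (E2).

For (E3), let $c\in[0,1]$ and define
$$
W^c=(W_t^{-1}+c\,\mathcal K_{x_t}\otimes\mathcal K_{x_t})^{-1},\quad
b^c(x)=\beta\|\mathcal K_x\|_{W^c},\quad
n_c=\|\mathcal K_{x_t}\|_{W^c},\quad
v^c=\frac{\beta W^c\mathcal K_{x_t}}{n_c}.
$$
The log-determinant associated with $W^c$ is at most $\Gamma$. We also have $q\ge-b^c/8$, $|v^c|\le b^c$ and $\sqrt\lambda\|v^c\|_{\mathcal H}\le\beta$. Since $\partial_cb^c=-n_c^2(v^c)^2/(2b^c)$, equation (5) gives
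$$\mathsf V_t[q]-\mathsf V_{t+1}[q]=\tfrac12\int_0^1n_c^2\,F_3(q,v^c,b^c)\,dc .$$
Finally, $n_c^2=w_t(x_t)^2/(1+c\,w_t(x_t)^2)$ integrates to $\omega_t$. This proves (E3).

**Hard targets.** By Lemma B.1, the functions in (E1)–(E3) have supremum norms at most $H$, $3H\delta_t(q,q')$ and $2H\omega_t$, respectively. In case (c), $N\equiv0$, so this suffices.

In case (a), Theorem 3.3 applied to $F_0/(3H)$ bounds $N$ of all three functions by $\mathcal O(H\iota^{3/2}\sqrt\Gamma)$. For $C$ large, this is at most $\frac\beta{64}\min(1,\delta_0)$, which suffices.

In case (b), add the zero function to the net. Apply Lemma 3.1 with the uniform prior on the normalized differences of net points, taking $Q$ to be a point mass. Each of the three functions $f$ is within $2T^{-2}$ of such a difference before normalization. Therefore
$$N(f)\le\mathcal O\big(\sqrt{\Gamma+c_\lambda+\iota}\big)\big(\|f\|_\infty+2T^{-2}\big)+4T^{-3/2}.$$
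This gives (E1)–(E3) with $\delta_0=1/T$. ∎

From now on, assume $\mathfrak E(\delta_0)$. Suppose $0\le V\le2H$ and $E(V)\le\beta/32$, and let $q=\hat r_t+\gamma\hat P_tV$. By Lemma 4.1 and $0\le r_*+\gamma PV\le2H$,
$$|q-r_*-\gamma PV|\le b_t/8\qquad\text{and}\qquad q\in\mathcal C_t. \tag{6}$$

The next lemma is the step at which the bonus absorbs the expansion caused by regression.

**Lemma C.2.** *Let $(q,V)$ and $(q',V')$ satisfy (6). Suppose that, for some $\mu\ge0$,*
$$
|V-V'|\le\mu(H+V\wedge V'),\qquad
|q-q'-\gamma P(V-V')|\le\frac{\mu b_t}4,\qquad
\sqrt\lambda\|q-q'\|_{\mathcal H}\le\frac{\mu\beta}4 .
$$
*Then $\delta_t(q,q')\le\varrho\mu$.*

*Proof.* Put $h=H+(q\wedge q')+b_t$. By (6), $\gamma P(V\wedge V')\le(q\wedge q')+b_t/8$. Since $\gamma H=H-1$,
$$
|q-q'|\le\mu\big(\gamma H+\gamma P(V\wedge V')+b_t/4\big)\le\mu\big(h-1-\tfrac58b_t\big).
$$
Also, $h\le3H+\frac98b_t\le3H(1+\frac58b_t)$. Hence $|q-q'|\le\varrho\mu h$. The second entry of $\delta_t$ is at most $\mu/4\le\varrho\mu$. ∎

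**Proof of Theorem 6.1.** Invariance follows from (E1) and (6). By Lemma B.1(i), Lemma 4.1 and (E2) with $\delta_0=0$, Lemma C.2 applies to $(\mathcal T_tq,\mathsf V_t[q])$ and $(\mathcal T_tq',\mathsf V_t[q'])$ with $\mu=\delta_t(q,q')$. This proves the contraction inequality.

On $\mathcal C_t$, the function $\delta_t$ is bounded above and below by constant multiples of the distance in $\mathcal H$. The iterates therefore converge to a unique fixed point. The stated rate follows from $\delta_t\le2$ and Lemma B.1(i).

For optimism, let $\bar V=\mathsf V_t[\bar q_t]$ and $D=\sup(V_*-\bar V)_+$. By (6) and Lemma B.1(iii),
$$\bar V\ge H\wedge\max_a(r_*+\gamma P\bar V)\ge V_*-\gamma D.$$
Thus $D\le\gamma D$, so $D=0$. The same argument proves the first assertion of Theorem 6.5(c). ∎

We turn to Algorithm 1. Set $V_0\equiv H$, so that $q_1=\hat r_1+\gamma\hat P_1V_0$ and $E(V_0)=\alpha H\le\beta/32$. By induction, $(q_t,V_{t-1})$ satisfies (6) and $V_t\ge V_*$ for all $t\le T+1$. Let $\sigma=0$ if transitions are deterministic, and $\sigma=1$ otherwise.

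**Lemma C.3.** *The targets of Algorithm 1 satisfy*
$$
\sum_{t=0}^T\|V_{t+1}-V_t\|_\infty=\mathcal O\Big(H^2\ell\Gamma+HT\delta_0+\frac{\sigma H^{5/2}\sqrt{T\Gamma}}\beta\Big).
$$

*Proof.* Let $\Delta_t=\delta_t(q_t,q_{t+1})\le2$ and $\tilde V=\mathsf V_t[q_{t+1}]$. Lemma B.1 gives
$$|\tilde V-V_t|\le\Delta_t(H+\tilde V\wedge V_t),\qquad V_{t+1}\le\tilde V\le V_{t+1}+2H\omega_t.$$
Combining these, and using (E2) and (E3) for the second inequality below, we obtain
$$
\begin{aligned}
|V_{t+1}-V_t|&\le(\Delta_t+6\omega_t)(H+V_t\wedge V_{t+1}),\\
E(V_{t+1}-V_t)&\le\tfrac\beta{32}(\Delta_t+\ell\omega_t+2\delta_0).
\end{aligned}\tag{7}
$$

For $t<T$, write
$$q_{t+2}-q_{t+1}=\gamma\hat P_{t+1}(V_{t+1}-V_t)+e,$$
where $e$ is the effect of adding transition $t+1$ to the regression on $V_{t+1}$. With $w=w_{t+1}(x_{t+1})$, the Sherman–Morrison formula gives
$$
e=\frac{R\,W_{t+1}\mathcal K_{x_{t+1}}}{1+w^2},\qquad
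R=r_{t+1}+\gamma V_{t+1}(s_{t+2})-\big(\hat r_{t+1}+\gamma\hat P_{t+1}V_{t+1}\big)(x_{t+1}).
$$
By (6), $|R|\le2\sigma H+\beta w/8$. Hence $|e|\le\eta b_{t+1}$ and $\sqrt\lambda\|e\|_{\mathcal H}\le\eta\beta$, where
$$\eta=2\sigma H\sqrt{\omega_{t+1}}/\beta+\omega_{t+1}/8 .$$

Set $\mu=\max(\Delta_t+6\ell\omega_t,\ \delta_0,\ 8\eta)$. By (7), Lemma 4.1 and $\frac3{32}+\frac18\le\frac14$, Lemma C.2 applies at time $t+1$ to $(q_{t+1},V_t)$ and $(q_{t+2},V_{t+1})$. Here we also use $b_{t+2}\le b_{t+1}$. It follows that $\Delta_{t+1}\le\varrho\mu$.

Induction now gives $\Delta_t\le A_t+B_t$, where $A_1=2$ and
$$
A_{t+1}=\varrho A_t+6\ell\omega_t+\omega_{t+1},\qquad
B_t=\max\Big(\delta_0,\ \frac{16\sigma H}\beta\max_{\tau\le t}\varrho^{t-\tau}\sqrt{\omega_\tau}\Big).
$$
Summing the first recursion yields $\sum_tA_t\le3H(2+7\ell\Gamma)$. Since $\sum_t\max_{\tau\le t}\varrho^{2(t-\tau)}\omega_\tau\le3H\Gamma$, the Cauchy–Schwarz inequality yields
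$$\sum_tB_t\le T\delta_0+\frac{16\sigma H}\beta\sqrt{3HT\Gamma}.$$
Finally, $\|V_1-V_0\|_\infty\le H$, and (7) gives $\|V_{t+1}-V_t\|_\infty\le3H(\Delta_t+6\omega_t)$ for $t\ge1$. ∎

**Proof of Theorems 6.2 and 6.5.** By Lemma B.1(iii), the choice of $a_t$, and (6),
$$
V_t(s_t)\le r_t+\gamma PV_{t-1}(x_t)+\min\big(2H,2Lb_t(x_t)\big)+2H/T. \tag{8}
$$
The returns $G_t=\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau$ satisfy $G_t=r_t+\gamma G_{t+1}$. Hence $(1-\gamma)\sum_tG_t\ge\sum_tr_t-H$. Using $V_t\ge V_*$ and then (8),
$$
\begin{aligned}
\mathrm{Regret}_\gamma(T)&\le\sum_t\big(V_t(s_t)-r_t-\gamma V_{t+1}(s_{t+1})\big)+3H\\
&\le\gamma\sum_t\big(PV_{t-1}(x_t)-V_{t-1}(s_{t+1})\big)+\sum_t\|V_{t+1}-V_{t-1}\|_\infty\\
&\qquad+\sum_t\min\big(2H,2Lb_t(x_t)\big)+5H .
\end{aligned}
$$
In the last expression, the first sum is a martingale with increments at most $2\sigma H$ in absolute value. It is $\mathcal O(\sigma H\sqrt{T\iota})$ with probability at least $1-p/2$. Lemma C.3 bounds the second sum, and (1) bounds the third. Thus, with probability at least $1-p$,
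$$
\mathrm{Regret}_\gamma(T)=\mathcal O\Big(L\beta\sqrt{T\Gamma}+H^2\ell\Gamma+HT\delta_0+\frac{\sigma H^{5/2}\sqrt{T\Gamma}}\beta+\sigma H\sqrt{T\iota}\Big).
$$
Taking $\sigma=\delta_0=0$ proves Theorem 6.5(c).

In the remaining cases, we may assume $H\le\sqrt T$, since otherwise the claimed bounds exceed $T$. Insert the values of $\delta_0$ from Lemma C.1. The second, third and fifth terms are then $\mathcal O(\beta\sqrt{T\Gamma})$, and the fourth is $\mathcal O(H^{3/2}\sqrt T)$. In case (a), $\beta\ge HT^{1/4}$, so the fourth term is also $\mathcal O(H\sqrt{T\Gamma})$. ∎

**Proof of Corollary 6.6.** Apply Theorem 3.3 with $F_0/(3H)$ to the data of each layer, with failure probability $p/(2H)$. The theorem is uniform in $\Sigma$, so it covers bonuses built from the next layer's data.

Fix an episode. Backward induction from $V_{H+1}=0$ gives
$$|q_h-r_{*,h}-P_hV_{h+1}|\le b_h/8,\qquad\sqrt\lambda\|q_h\|_{\mathcal H}\le\beta .$$
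Indeed, these inequalities imply $q_h\ge-b_h/8$. Lemma B.2 and Theorem 3.3 then give $E(V_h)\le\beta/32$ for the data of layer $h-1$, and Lemma 4.1 completes the induction step.

It follows that $V_h\ge V_{*,h}$. If $V_h^\pi$ is the value of the greedy policy, then along its trajectory
$$(V_h-V_h^\pi)(s_h)\le P_h(V_{h+1}-V_{h+1}^\pi)(x_h)+\min\big(H,2b_h(x_h)\big).$$
Sum over layers and episodes. Azuma's inequality and (1) bound the regret by
$$\mathcal O\big(H\beta\sqrt{T\Gamma}+H^2\Gamma+H\sqrt{HT\iota}\big)=\mathcal O\big(H\beta\sqrt{T\Gamma}\big).\qquad∎$$
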